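# THE EXACT PRICE OF ROBUSTNESS IN HIGH DIMENSIONAL GAUSSIAN COPULA GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

Liu, Han, Yuan, Lafferty and Wasserman (2012) showed that the nonparanormal SKEPTIC recovers graphs at the parametric rate, and their simulations pointed to a tradeoff between efficiency and robustness. We determine this tradeoff, with exact constants, under Huber contamination of order $\sqrt{\log d/n}$. The recovery threshold has three phases. In the first, which extends beyond half of the contamination level at which the graph becomes unidentifiable, neither the outliers nor the unknown marginals cost anything to first order. This is impossible for the graphical lasso applied to any pairwise correlation estimator, which at half of that level needs at least four times the optimal sample size. Under heavier contamination every estimator must give up efficiency on clean data, and it must give up strictly more than in the Gaussian model.

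**1. Introduction.** We study the recovery of a sparse conditional independence graph on $d$ variables from $n\le d$ observations, a fraction $\epsilon$ of which are outliers. The clean observations are nonparanormal (Liu, Lafferty and Wasserman, 2009): they become Gaussian after an unknown increasing transformation of each coordinate.

Liu et al. (2012) estimate the latent correlations by transforming Kendall's tau or Spearman's rho, and pass them to a Gaussian procedure such as the graphical lasso. The resulting *SKEPTIC* has the optimal rate on clean data. In their experiments it is slightly worse than the normal-score estimator without outliers and clearly better with them, which they attribute to a tradeoff between efficiency and robustness. Since the rate cannot be improved, what remains to ask is whether this tradeoff is forced.

We answer this question with matching upper and lower bounds. Let $\theta\to0$ be the smallest absolute partial correlation of an edge. The graph is unidentifiable once $\epsilon$ exceeds about $\theta/\pi$. We show that for $\epsilon\le\theta/(2\pi)$,

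$$n=(1+o(1))\,(2+\sqrt2)^2\,\frac{\log d}{\theta^2}$$

observations suffice. This many are needed even for clean Gaussian data. In contrast, a method that ranks pairs of variables by a bivariate statistic needs at least $(1-o(1))(2+\sqrt2)^2(\theta-\pi\epsilon)^{-2}\log d$ observations.

The gap is an effect of high dimension. Sampling noise is dangerous only on the few pairs where it is extreme. Outliers that are independent of the clean data can hit those pairs only by biasing very many pairs, and then they can be recognized and removed. So each pair suffers from extreme noise or from bias, but not from both. There are two possibilities for a non-edge and two for an edge, which gives four constraints. We prove that all four are necessary.

The closest earlier guarantees concern rates. Loh and Tan (2018) obtain entrywise errors of order $\sqrt{\log d/n}+\epsilon$ for SKEPTIC-type estimators under cellwise contamination. Chen, Gao and Ren (2018) find minimax rates for covariance estimation in Huber's model, and Liu, Li and Caramanis (2019) give sufficient conditions for graph selection from corrupted data. For a single correlation, Croux and Dehon (2010) and Raymaekers and Rousseeuw (2021) weigh efficiency against gross-error sensitivity. For a single test, optimal robustness goes back to Huber (1965); see Rieder (1994) for shrinking neighborhoods and Vallinayagam, Pensia and Jog (2026) for sample complexity.

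Two of our four constraints are of a familiar kind. The constant $2+\sqrt2$ is the sequence-model constant for selecting $d$ signals among $d^2$ candidates (Butucea et al., 2018), and $\theta/\pi$ is the usual two-point bound. To our knowledge, the other two constraints, the joint sufficiency of the four, and the separations from pairwise methods and from the Gaussian model are new. We borrow residual-based testing from Liu (2013), iterative outlier removal from Diakonikolas et al. (2016), and the truncated second moment method from Ingster and Suslina (2003).

Section 2 sets up the model and Section 3 describes the estimator. Section 4 contains the main theorems, Section 5 makes the constants explicit, and Section 6 discusses limitations. The longer proofs are in the appendix.

**2. Background.** We define the model and the variational problem that gives the thresholds.

2.1. *Notation.* Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\gamma)$. Bivariate densities are taken with respect to $\gamma$, and suprema of functions in $L^2(\gamma)$ are essential. Put $s(x,y)=xy$, and let $c_\theta$ be the density of a standard normal pair with correlation $\theta$. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_{\max}$ is the largest absolute entry.

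2.2. *The Contaminated Nonparanormal.* Under the clean law $P_\circ$, the vector $X$ has continuous marginal distribution functions $F_j$, and the variables $Z_j=\Phi^{-1}(F_j(X_j))$ satisfy $Z\sim N_d(0,\Sigma)$. The edge set $E$ is the off-diagonal support of $\Omega=\Sigma^{-1}$. For fixed $\kappa,\tau>1$ we use the class of Liu et al. (2012, Section 4.2),

$$\mathcal M=\{\Omega:\ \operatorname{diag}(\Omega^{-1})=\mathbf 1,\ \|\Omega\|_1\le\kappa,\ \tau^{-1}I\preceq\Omega\preceq\tau I,\ \text{at most } M \text{ nonzero entries per row}\}.$$

Let $\delta=\sqrt{\log d/n}$. Throughout, $n\to\infty$ and

$$d\ge n,\qquad M\ge2,\qquad M\delta\to0,\qquad \log M=o(\log d).$$

We observe $n$ independent rows from

$$P=(1-\epsilon)P_\circ+\epsilon Q,\qquad \epsilon=a\delta,$$

where $a\ge0$ is fixed and $Q$ is an arbitrary law on $\mathbb R^d$. Clean data correspond to $Q=P_\circ$.

The partial correlations are $\rho_{jk}=-\Omega_{jk}/\sqrt{\Omega_{jj}\Omega_{kk}}$. For $b>0$, let $E(b)$ be the set of pairs with $|\rho_{jk}|\ge b\delta$, and let $\mathcal M(b)=\{\Omega\in\mathcal M:E(b)=E\}$.

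DEFINITION 2.1. *A pair $(b_0,b_1)$ is attainable at level $a$ if a single estimator $\widehat E$ satisfies both of the following with probability tending to one, uniformly over $\Omega\in\mathcal M$, the marginals and $Q$:*

- *(robustness) $E(b_1)\subseteq\widehat E\subseteq E$;*
- *(efficiency) $E(b_0)\subseteq\widehat E$ when the data are clean.*

2.3. *A Variational Problem.* Call $\psi\in L^2(\gamma)$ *doubly centered* if its conditional means given $x$ and given $y$ both vanish. Let $\Pi$ be the orthogonal projection onto these functions. Let $\Psi$ consist of the doubly centered $\psi$ with $\langle\psi,s\rangle=1$. With the convention $0\cdot\infty=0$, define

$$\Lambda(r,\alpha,\alpha')=\inf_{\psi\in\Psi}\big\{r\|\psi\|+\alpha\sup\psi+\alpha'\sup(-\psi)\big\},\qquad B(r,a)=\Lambda(r,a,0).$$

The reflection $\psi(x,y)\mapsto-\psi(-x,y)$ shows that also $B(r,a)=\Lambda(r,0,a)$. This is a bounded-influence problem of the classical type, in which double centering accounts for the unknown marginals. We call $\psi$ *smooth* if it is twice continuously differentiable and is bounded together with its first and second derivatives.

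LEMMA 2.1. *(a) The infimum is unchanged when restricted to smooth $\psi$.*

*(b) If $r>0$ and $0<b<\Lambda(r,\alpha,\alpha')$, there are bounded probability densities $q_0,q_1$ with $\|\Pi(bs+\alpha'q_1-\alpha q_0)\|<r$.*

*(c) We have $\Lambda(r,0,0)=r$, $\Lambda(0,a,a)=\pi a$ and $\Lambda(r,a,a)\ge r+\pi a$.*

The thresholds of this paper are

$$\beta_0(a)=\max\{2+\sqrt2,\ B(\sqrt2,a)\},\qquad \beta_1(a)=\max\{2+\sqrt2,\ B(2,a),\ \pi a\}.$$

**3. The Screened SKEPTIC.** Fix $b_0>\beta_0(a)$ and $b_1>\beta_1(a)$. Since $\beta_0\le\beta_1$, we may decrease $b_0$ so that $b_0\le b_1$. Split the rows into parts $I_1,I_2,I_3$, with $|I_1|=|I_2|=\lfloor\eta n\rfloor$. The small constant $\eta\in(0,1/4)$ is chosen in Section 4.

3.1. *Four Test Functions.* The statistic of a non-edge can rise through noise or bias, and that of an edge can drop for the same two reasons. The sizes of these effects will be

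$$N_0(\psi)=2\|\psi\|,\quad N_1(\psi)=a\sup\psi,\qquad D_0(\psi)=\sqrt2\|\psi\|,\quad D_1(\psi)=a\sup(-\psi).$$

By Lemma 2.1, for each $u,v\in\{0,1\}$ we can fix a smooth $\psi_{uv}\in\Psi$ and a number $t_{uv}$ with

$$N_u(\psi_{uv})<t_{uv}<b_v-D_v(\psi_{uv}).\tag{3.1}$$

Let $\mathcal G$ consist of the eight functions $\psi_{uv}(\sigma x,y)$, $\sigma=\pm1$. Let $K$ bound their absolute values.

3.2. *Pilot Estimates.* Put $\zeta=2\pi(a+\eta^{-1/2})\delta$. From $I_1$, compute the SKEPTIC matrix $\widehat S$, with unit diagonal and entries $\sin(\pi\widehat\tau_{jk}/2)$, where $\widehat\tau_{jk}$ is Kendall's tau. As in CLIME (Cai, Liu and Luo, 2011), find $\widetilde\Omega$ with

$$\|\widetilde\Omega\|_1\le\kappa,\qquad\|\widehat S\widetilde\Omega-I\|_{\max}\le\kappa\zeta.$$

Obtain $\widehat\Omega$ from $(\widetilde\Omega+\widetilde\Omega^T)/2$ by zeroing the entries of absolute value at most $2\kappa^2\zeta$. If no $\widetilde\Omega$ exists, or some $\widehat\Omega_{jj}\le0$, return the empty graph.

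Pairs with $\widehat\Omega_{jk}\ne0$ are declared edges. The other pairs $(j,k)$, $j<k$, form the undecided set $\mathcal U$.

Let $\widehat F_j$ be the empirical distribution function on $I_1$, and let $T$ clip its argument to $[2\zeta,1-2\zeta]$. The estimated residuals of a row $x$ are

$$\widehat W_j(x)=\widehat\Omega_{jj}^{-1/2}\sum_l\widehat\Omega_{jl}\widehat f_l(x_l),\qquad \widehat f_l=\Phi^{-1}\circ T\circ\widehat F_l.$$

For $g\in\mathcal G$ and $e=(j,k)\in\mathcal U$, write $g_e(x)=g(\widehat W_j(x),\widehat W_k(x))$.

3.3. *Screening.* Let $\ell=\lceil\log^2(1/\delta)\rceil$. A *pattern* is a set of $\ell$ pairs in $\mathcal U$ that form a matching or a star. Let $\mathcal A$ be the family of sets

$$A_{F,g}=\Big\{x:\ \Big|\frac1\ell\sum_{e\in F}g_e(x)\Big|>\eta\Big\},\qquad F\text{ a pattern},\ g\in\mathcal G.$$

Start with $H=\emptyset$. While there is an $A\in\mathcal A$ such that $A\setminus H$ contains at least a fraction $\eta\delta$ of the rows in $I_2$, replace $H$ by $H\cup A$.

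3.4. *Testing.* For $e=(j,k)\in\mathcal U$, compute

$$Y_{uv}^\sigma(e)=\frac1{\delta|I_3|}\sum_{x\in I_3}\psi_{uv}\big(\sigma\widehat W_j(x),\widehat W_k(x)\big)\,1\{x\notin H\}.$$

Declare $e$ an edge if, for some $\sigma$ and $v$, both $Y^\sigma_{0v}(e)>t_{0v}$ and $Y^\sigma_{1v}(e)>t_{1v}$.

3.5. *Computational Complexity.* Screening by enumeration takes $d^{O(\ell)}$ operations, which is quasi-polynomial. The other steps take polynomial time.

**4. Theoretical Properties.** All $O$ and $o$ terms below are uniform over models, pairs and patterns. They may depend on $a,\kappa,\tau,\eta$ and the test functions. We write $\mathbb E_\circ$ for expectation over a fresh row from $P_\circ$.

4.1. *Properties of the Test Statistics.* The first lemma says that the pilot errors have no first-order effect, although the pilot was computed from contaminated data.

LEMMA 4.1. *With probability tending to one, all pairs outside $\mathcal U$ are edges, and every $(j,k)\in\mathcal U$ satisfies $\rho_{jk}=O(\delta)$ and*

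$$\mathbb E_\circ\psi(\sigma\widehat W_j,\widehat W_k)=\sigma\rho_{jk}+o(\delta),\qquad \mathbb E_\circ\psi(\sigma\widehat W_j,\widehat W_k)^2=\|\psi\|^2+o(1)$$

*for each fixed smooth $\psi\in\Psi$ and $\sigma=\pm1$.*

The outliers that survive screening contribute $\mu(e,g)=\epsilon\int_{H^c}g_e\,dQ$ to the mean. Call $e\in\mathcal U$ *biased* if $|\mu(e,g)|>(a+2K)\eta\delta$ for some $g\in\mathcal G$.

LEMMA 4.2. *With probability tending to one, $P_\circ(H)=o(\delta)$ and at most $32\ell^2$ pairs are biased.*

4.2. *The Exact Tradeoff.*

THEOREM 4.1 (Main Theorem). *The pair $(b_0,b_1)$ is attainable at level $a$ if $b_0>\beta_0(a)$ and $b_1>\beta_1(a)$. It is not attainable if $b_0<\beta_0(a)$ or $b_1<\beta_1(a)$.*

*Moreover, the minimax value of $\mathbb P(\widehat E\ne E)$, over $\Omega\in\mathcal M(b)$, the marginals and $Q$, tends to zero if $b>\beta_1(a)$. It is at least $1/2-o(1)$ if $b<\beta_1(a)$.*

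PROOF. The lower bounds are proved in Appendix A.4. For the upper bounds, condition on $I_1$ and $I_2$ and assume the conclusions of both lemmas. The set of biased pairs is then fixed. With $g=\psi_{uv}(\sigma\,\cdot,\cdot)$,

$$\mathbb EY^\sigma_{uv}(e)=\frac{\sigma\rho_e+\mu(e,g)}\delta+o(1),\qquad -D_1(\psi_{uv})\le\frac{\mu(e,g)}\delta\le N_1(\psi_{uv}).$$

The summands are bounded by $K$ and have variance at most $\|\psi_{uv}\|^2+o(1)$. For fixed $z>0$, Bernstein's inequality gives

$$\mathbb P\big(|Y^\sigma_{uv}(e)-\mathbb EY^\sigma_{uv}(e)|>z\big)\le d^{-(1-2\eta)z^2/(2\|\psi_{uv}\|^2)+o(1)}.$$

So on a fixed set of at most $d^{\nu+o(1)}$ pairs, with probability tending to one, all deviations are at most $\sqrt{2\nu/(1-2\eta)}\,\|\psi_{uv}\|+\eta$. Apply this with $\nu=2$ to the non-edges, with $\nu=1$ to the at most $Md$ edges, and with $\nu=0$ to the biased pairs.

Up to errors that are arbitrarily small when $\eta$ is small and $n$ is large, we obtain the following bounds. For edges we take $\sigma=\operatorname{sign}\rho_e$.

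| Pair in $\mathcal U$ | Bound | Valid for |
|---|---|---|
| unbiased non-edge | $Y^\sigma_{0v}\le N_0(\psi_{0v})$ | all $v,\sigma$ |
| biased non-edge | $Y^\sigma_{1v}\le N_1(\psi_{1v})$ | all $v,\sigma$ |
| unbiased edge in $E(b_0)$ | $Y^\sigma_{u0}\ge b_0-D_0(\psi_{u0})$ | both $u$ |
| biased edge in $E(b_1)$ | $Y^\sigma_{u1}\ge b_1-D_1(\psi_{u1})$ | both $u$ |

Choose $\eta$ so that the errors are smaller than the slack in (3.1). Since $b_0\le b_1$, we get $E(b_1)\subseteq\widehat E\subseteq E$. If $Q=P_\circ$, then $\mu(e,g)=O(\delta^2)$, so no pair is biased and $E(b_0)\subseteq\widehat E$. Taking $b_0=b_1=b$ gives exact recovery on $\mathcal M(b)$. □

4.3. *Pairwise Methods.* A *pairwise score* assigns to each pair $j<k$ a number computed from columns $j$ and $k$ alone, by the same rule for all pairs. Examples are the absolute values of the Pearson, normal-score, Spearman and Kendall correlation estimates. Define

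$$\beta_{\rm pair}(a)=\Lambda(2+\sqrt2,a,a)\ \ge\ 2+\sqrt2+\pi a.$$

THEOREM 4.2. *(a) Let $b<\beta_{\rm pair}(a)$. For any sequence of pairwise scores there are contaminated Gaussian models in $\mathcal M(b)$, whose graphs are matchings, such that with probability tending to one some non-edge scores at least as high as some edge. Consequently, for any pairwise correlation estimator there are such models in which, with probability tending to one, no value of the tuning parameter makes the graphical lasso recover $E$.*

*(b) Let $b>\beta_{\rm pair}(a)$. A polynomial time estimator recovers $E$ with probability tending to one, uniformly over $\mathcal M(b)$, the marginals and $Q$. For matchings, thresholding a pairwise score suffices.*

*(c) Let $b<\beta_{\rm pair}(a)$. Suppose instead that each row is handed, independently with probability $\epsilon$, to an adversary who sees the whole clean sample and may overwrite that row. Then every estimator has worst-case error probability at least $1/2-o(1)$ over $\mathcal M(b)$.*

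Thus the tradeoff observed by Liu et al. (2012) holds for all pairwise methods at every $a>0$. Escaping it requires looking at many coordinates of a row together, and it uses the independence of the outliers from the clean data.

4.4. *The Cost of Unknown Marginals.* The lower bound $2+\sqrt2$ uses only clean Gaussian data. Wherever it is attained, the unknown marginals are therefore free. They stop being free as soon as robustness costs efficiency.

THEOREM 4.3. *Suppose $\beta_0(a)>2+\sqrt2$. In the Gaussian submodel $F_1=\dots=F_d=\Phi$, there is a $b_0<\beta_0(a)$ such that $(b_0,b_1)$ is attainable at level $a$ for every $b_1>\beta_1(a)$.*

**5. Explicit Comparisons.** Call a density $c\in L^2(\gamma)$ a *coupling* if both of its marginals are standard normal. The next result shows that each term in $\beta_0$ and $\beta_1$ is the largest on some interval.

PROPOSITION 5.1. *For $r,a>0$,*

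$$B(r,a)=\inf_c\frac{a+r\|c-1\|}{\langle c,s\rangle},\qquad r+a\le B(r,a)\le\big(r^{2/3}+a^{2/3}\big)^{3/2},\tag{5.1}$$

*where the infimum is over couplings with $\langle c,s\rangle>0$. There are constants $0.56<a_1<(2+\sqrt2)/\pi<a_2<1.64$ such that*

$$\beta_1(a)=\begin{cases}2+\sqrt2,&a\le a_1,\\ B(2,a),&a_1\le a\le a_2,\\ \pi a,&a\ge a_2.\end{cases}$$

*There is also an $a_0\in(1,2]$ such that $\beta_0(a)=2+\sqrt2$ exactly when $a\le a_0$.*

To obtain the sample sizes in the introduction, write $\theta=b\delta$, so that $n=b^2\log d/\theta^2$. Take $\epsilon=\theta/(2\pi)$, that is, $a=b/(2\pi)$. If $b>2+\sqrt2$, then

$$(2/b)^{2/3}+(2\pi)^{-2/3}<0.701+0.294<1.$$

By (5.1), $b>\beta_1(a)$, so the graph is recoverable. A pairwise score needs $b\ge2+\sqrt2+\pi a$. Here this means $b\ge2(2+\sqrt2)$, which is four times as many observations.

**6. Conclusions and Discussion.** Up to a critical contamination level, a nonparanormal graph can be recovered robustly with the sample size required by clean Gaussian data. Beyond that level, Theorem 4.1 gives the exact price. The results are asymptotic and leave the boundary cases open. The estimator is tuned with knowledge of $a,b_0,b_1$ and $\kappa$. We do not know whether thresholds below $\beta_{\rm pair}(a)$ can be reached in polynomial time.

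## APPENDIX A: PROOFS OF MAIN RESULTS

### A.1. Proof of Lemma 2.1.

(a) Take the conditional expectation of $\psi$ with respect to a product of two finite partitions of $\mathbb R$. Then apply the Ornstein–Uhlenbeck semigroup for a short time. Both operations preserve double centering, and neither increases $\|\psi\|$, $\sup\psi$ or $\sup(-\psi)$. The result is smooth and can be made arbitrarily close to $\psi$ in $L^2$. Rescaling by a factor near one returns it to $\Psi$.

(b) The functions $\Pi(bs+\alpha'q_1-\alpha q_0)$ form a convex set. Suppose they all have norm at least $r$. Let $\psi$ be the unit vector in the direction of the minimum-norm point of its closure. Then $\psi$ is doubly centered and has inner product at least $r$ with every member of the set. Taking the infimum over $q_0,q_1$ gives

$$b\langle\psi,s\rangle\ge r\|\psi\|+\alpha\sup\psi+\alpha'\sup(-\psi)>0.$$

Dividing by $\langle\psi,s\rangle$ yields $b\ge\Lambda(r,\alpha,\alpha')$, a contradiction.

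(c) For $\psi\in\Psi$ we have $\|\psi\|\ge1$, with equality at $\psi=s$. Since $\int s_+\,d\gamma=\int s_-\,d\gamma=1/\pi$, we also have $\sup\psi+\sup(-\psi)\ge\pi$, with equality at $\psi=(\pi/2)\operatorname{sign}(xy)$. □

### A.2. Proof of Lemma 4.1.

*The precision matrix.* Under $P_\circ$, Kendall's tau has mean $(2/\pi)\arcsin\Sigma_{jk}$. Contamination changes this mean by at most $4\epsilon$. Hoeffding's inequality for U-statistics bounds the probability of a deviation $t$ by $2\exp(-\lfloor|I_1|/2\rfloor t^2/2)$. Take $t=4\delta/\sqrt\eta$, and apply the Dvoretzky–Kiefer–Wolfowitz inequality to the marginals. With probability tending to one,

$$\|\widehat S-\Sigma\|_{\max}\le\zeta,\qquad\max_j\sup_x|\widehat F_j(x)-F_j(x)|\le\zeta.\tag{A.1}$$

Assume (A.1). Then $\Omega$ is feasible in Section 3.2, and

$$\|\widetilde\Omega-\Omega\|_{\max}\le\kappa\|\Sigma\widetilde\Omega-I\|_{\max}\le2\kappa^2\zeta.$$

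Hence $\widehat\Omega$ is supported within the support of $\Omega$, and $\|\widehat\Omega-\Omega\|_{\max}\le4\kappa^2\zeta$. As $1\le\Omega_{jj}\le\tau$, the first two claims follow.

*The transformations.* Put $U=F_j(X_j)$. We use the bound $(\Phi^{-1})'(t)\le C/(t\sqrt{\log(1/t)})$ on $(0,3/4]$. If $U\le1/2$ and $t=\max(U,2\zeta)$, then $T(\widehat F_j(X_j))$ is within $\zeta\le t/2$ of $t$. Therefore

$$|\widehat f_j(X_j)-\Phi^{-1}(T(U))|^2\le\frac{C\zeta^2}{t^2\log(1/t)}.$$

The integral over $U\le1/2$ is $O(\zeta/\log(1/\zeta))$, and the case $U>1/2$ is symmetric. Next, $\Phi^{-1}(T(U))$ is $Z_j$ clipped at $\pm z$, where $z=\Phi^{-1}(1-2\zeta)$, and $\mathbb E(|Z_j|-z)_+^2\le8\zeta/z^2$. Together these give

$$\mathbb E_\circ(\widehat f_j(X_j)-Z_j)^2=O\big(\delta/\log(1/\delta)\big)=o(\delta).$$

*The residuals.* Let $R_{jl}=\Omega_{jl}/\sqrt{\Omega_{jj}}$, define $\widehat R$ likewise, and put $\Delta=\widehat R-R$. Each row $\Delta_j$ has at most $M$ nonzero entries, each of size $O(\delta)$. So $\|\Delta_j\|_2^2=o(\delta)$, and the rows of $\widehat R$ have bounded $\ell_1$ norm. With $W=RZ$ and $V=\widehat RZ$, it follows that

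$$\mathbb E_\circ(V_j-W_j)^2=o(\delta),\qquad\mathbb E_\circ(\widehat W_j-V_j)^2=o(\delta).\tag{A.2}$$

The Gaussian vector $W$ has unit variances, off-diagonal covariances $-\rho_{jk}$, and covariance matrix at most $\tau I$. Also $\operatorname{Cov}(W_k,Z_l)=1\{k=l\}/\sqrt{\Omega_{kk}}$, so $W_k$ is independent of $(Z_l)_{l\ne k}$.

Fix $(j,k)\in\mathcal U$. Then $\Delta_{jk}=-R_{jk}$ and $\Delta_{kj}=-R_{kj}$, whence

$$\operatorname{Cov}(V_j,V_k)=-\rho_{jk}+\frac{\Delta_{jk}}{\sqrt{\Omega_{kk}}}+\frac{\Delta_{kj}}{\sqrt{\Omega_{jj}}}+\Delta_j\Sigma\Delta_k^T=\rho_{jk}+o(\delta).$$

Similarly, $V_j$ and $V_k$ have variance $1+O(\delta)$. Expand the bivariate normal density around the identity covariance. Since $\psi$ is orthogonal to $1,x^2,y^2$ and $\langle\psi,s\rangle=1$,

$$\mathbb E_\circ\psi(V_j,V_k)=\rho_{jk}+o(\delta).\tag{A.3}$$

Now expand $\psi(\widehat W_j,\widehat W_k)$ around $(V_j,V_k)$. By (A.2), the quadratic remainder has mean $o(\delta)$. By (A.2) and Cauchy–Schwarz, the first linear term has mean

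$$\mathbb E_\circ\big[\partial_1\psi(V_j,W_k)(\widehat W_j-V_j)\big]+o(\delta).$$

Because $\widehat R_{jk}=0$, the pair $(V_j,\widehat W_j)$ is independent of $W_k$. Double centering gives $\int\partial_1\psi(x,y)\phi(y)\,dy=0$ for every $x$, so this expectation vanishes. The second linear term is handled in the same way.

This proves the formula for the mean when $\sigma=1$, and reflection gives $\sigma=-1$. The formula for the second moment follows from (A.2), because $\psi^2$ is Lipschitz and $\rho_{jk}\to0$. □

### A.3. Proof of Lemma 4.2.

Condition on $I_1$ and assume (A.1). We first show that

$$P_\circ(A)=o(\delta)\quad\text{for all }A\in\mathcal A.\tag{A.4}$$

For $A=A_{F,g}$, put $\bar g(w)=\ell^{-1}\sum_{(j,k)\in F}g(w_j,w_k)$. By (A.2) and Markov's inequality for the square, the event $|\bar g(\widehat W)-\bar g(W)|>\eta/2$ has probability $o(\delta)$.

If $F$ is a matching, then $\bar g$ is $O(\ell^{-1/2})$-Lipschitz and $\mathbb E_\circ\bar g(W)=O(\delta)$. Gaussian concentration gives $P_\circ(|\bar g(W)|>\eta/2)\le2e^{-c\ell}=o(\delta)$.

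If $F$ is a star with center $j$, condition on $W_j$. Outside an event of probability $o(\delta)$ we have $|W_j|\le\delta^{-1/2}$. The leaves are then Gaussian with means $O(\sqrt\delta)$, variances $1-O(\delta^2)$ and covariance matrix at most $\tau I$. By double centering, the conditional mean of $\bar g(W)$ is $O(\sqrt\delta)$. As a function of the leaves, $\bar g$ is $O(\ell^{-1/2})$-Lipschitz, so the same concentration bound applies. This proves (A.4).

Let $L=\lceil(a+1)/\eta\rceil$. Consider all sets $H'$ and $A\setminus H'$, where $A\in\mathcal A$ and $H'$ is a union of at most $L$ members of $\mathcal A$. Each has $P$-probability at most $(a+o(1))\delta$. By Bernstein's inequality, its frequency in $I_2$ is within $\eta\delta$ of its probability, except with probability $2e^{-cn\delta}$. The logarithm of the number of these sets is

$$O(\ell\log d)=O(n\ell\delta^2)=o(n\delta).$$

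So with probability tending to one, all their frequencies are this accurate.

On that event, screening stops in fewer than $L$ steps, since otherwise a union of $L$ sets would have frequency at least $(a+1)\delta$. Thus $P_\circ(H)=o(\delta)$. The stopping rule also gives $\epsilon Q(A\setminus H)\le2\eta\delta$ for all $A\in\mathcal A$. For every pattern $F$ and every $g\in\mathcal G$, therefore,

$$\Big|\frac1\ell\sum_{e\in F}\mu(e,g)\Big|\le\epsilon\eta+K\epsilon Q(A_{F,g}\setminus H)\le(a+2K)\eta\delta.$$

It follows that the pairs with $\mu(e,g)>(a+2K)\eta\delta$ contain no pattern. A maximal matching among them has fewer than $2\ell$ vertices. These vertices meet all such pairs, and each lies in fewer than $\ell$ of them. So there are at most $2\ell^2$ such pairs. Summing over the two signs and the eight functions finishes the proof. □

### A.4. Proof of the Lower Bounds in Theorem 4.1.

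A sequence of bivariate densities $p$ has *tangent* $h$ if $(p-1)/\delta\to h$ in $L^k(\gamma)$ for every finite $k$. Taylor expansion of the normal density shows that $c_{b\delta}$ has tangent $bs$, and that $1/c_{b\delta}\to1$ in every $L^k(\gamma)$.

LEMMA A.1. *Let $N\asymp d$, and let $p$ have tangent $h$. Each of the following changes alters the law of an $n$-sample by $o(1)$ in total variation. The random pair is chosen once for the whole sample.*

*(a) Start with $N$ left and $N$ right coordinates, all independent and standard normal. Give density $p$ to a uniformly chosen left–right pair, where $\|h\|<2$ and $\|h-\Pi h\|<1$.*

*(b) Start with $N$ independent pairs of density $c_{b\delta}$. Give density $p$ to a uniformly chosen one of them, where $\|h-bs\|<\sqrt2$.*

PROOF. Set $(\nu,\omega)=(2,\|h\|^2/2)$ in case (a), and $(\nu,\omega)=(1,\|h-bs\|^2/2)$ in case (b). Then $\omega<\nu$. The likelihood ratio is the average of $N^\nu$ ratios $L_e$, one for each candidate pair.

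Under the starting law, $L_e$ is a product of $n$ independent factors $1+z$, where $\mathbb Ez=0$, $\mathbb Ez^2=(2\omega+o(1))\delta^2$ and $\mathbb E|z|^3=O(\delta^3)$. For $0<t<1$, the second-order Taylor remainder of $(1+z)^{1+t}$ is $O(|z|^3)$ on $[-1,\infty)$. Hence

$$\mathbb EL_e^{1+t}=d^{\,t(1+t)\omega+o(1)}.$$

Choose $t$ and $\nu'$ with $(1+t)\omega<\nu'<\nu$, and put $L_e'=L_e1\{L_e\le d^{\nu'}\}$. Then $\mathbb E(L_e-L_e')\le d^{-t\nu'}\mathbb EL_e^{1+t}\to0$, and $\mathbb E(L'_e)^2\le d^{\nu'}$.

For disjoint candidates, $\mathbb EL'_eL'_{e'}\le1$. In case (a), a fraction at most $2/N$ of the ordered pairs of candidates share exactly one coordinate. Integrating out the other two coordinates gives, for these,

$$\mathbb EL_eL_{e'}\le\big(1+\delta^2\|h-\Pi h\|^2+o(\delta^2)\big)^n=o(d).$$

So the average of the $L'_e$ has mean $1-o(1)$ and second moment at most $1+o(1)$. The likelihood ratio therefore tends to one in $L^1$. □

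We also need to perturb the marginals. Let $h_1,h_2$ be infinitely differentiable, compactly supported functions with Gaussian mean zero. Put

$$f_i(x)=x+\frac{\delta}{\phi(x)}\int_{-\infty}^xh_i(t)\phi(t)\,dt.$$

The perturbation has compact support, so $f_i$ is an increasing bijection for large $n$. The nonparanormal pair with these transformations and latent correlation $b\delta$ has density

$$c_{b\delta}(f_1(x),f_2(y))\,\frac{\phi(f_1(x))f_1'(x)}{\phi(x)}\,\frac{\phi(f_2(y))f_2'(y)}{\phi(y)}.$$

Its tangent is $bs+h_1(x)+h_2(y)$. Contamination by a bounded density $q$ adds $a(q-1)$ to the tangent. The functions $h_i$ are dense among centered square-integrable functions. We conclude:

(∗) *For any $b\ge0$ and any bounded density $q$, there are contaminated nonparanormal pairs with latent correlation $b\delta$ whose tangents are arbitrarily close in $L^2$ to $\Pi(bs+aq)$.*

Now take $\lfloor d/2\rfloor$ left and $\lfloor d/2\rfloor$ right coordinates, and let $m=\lfloor d/4\rfloor$. Define the sample law $\mathbb M_m$ as follows. Choose a uniform left–right matching of size $m$, give its pairs density $c_{b\delta}$ independently, and let all other coordinates be independent standard normals. These models lie in $\mathcal M(b)$ for large $n$. Define $\mathbb M_m[p]$ by giving density $p$ to one further uniformly chosen left–right pair, disjoint from the matching.

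Conditioning on the matching, Lemma A.1 shows that $\mathbb M_m[p]$ is within $o(1)$ of $\mathbb M_m$ under the conditions of part (a). It is within $o(1)$ of $\mathbb M_{m+1}$ under the condition of part (b). If $p$ is a contaminated nonparanormal density, then $\mathbb M_m[p]$ is a mixture of sample laws from our model. We choose $p$ in four ways.

1. *Suppose $b<2+\sqrt2$.* Take $p=c_{b'\delta}$ with $b'=2b/(2+\sqrt2)$. Both parts of Lemma A.1 apply, so $\mathbb M_m$ and $\mathbb M_{m+1}$ are within $o(1)$.

2. *Suppose $b<B(\sqrt2,a)$.* Lemma 2.1(b) gives $q$ with $\|bs-\Pi(aq)\|<\sqrt2$. By (∗), some contaminated independent pair $p$ satisfies Lemma A.1(b). Thus a mixture of contaminated models with $m$ edges is within $o(1)$ of the clean law $\mathbb M_{m+1}$.

3. *Suppose $b<B(2,a)$.* Lemma 2.1(b) gives $q$ with $\|\Pi(bs+aq)\|<2$. By (∗), some contaminated pair $p$ with latent correlation $b\delta$ satisfies Lemma A.1(a). Thus a mixture of contaminated models with $m+1$ edges is within $o(1)$ of $\mathbb M_m$.

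4. *Suppose $b<\pi a$.* Since $\int(c_{b\delta}-1)_+\,d\gamma=b\delta/\pi+o(\delta)$, the function $(1-\epsilon)\max(1,c_{b\delta})$ has integral at most one for large $n$. Any density $p$ above it is a contamination of both $1$ and $c_{b\delta}$. So $\mathbb M_m[p]$ arises both with $m$ edges and with $m+1$ edges.

In each case, a mixture with $m$ edges is within $o(1)$ of a mixture with $m+1$ edges. Exact recovery therefore fails with probability at least $1/2-o(1)$ for some model. This also rules out $b_1<\beta_1(a)$.

In cases 1 and 2 the mixture with $m+1$ edges is clean. Attainability with $b_0=b$ would force $|\widehat E|\ge m+1$ under that mixture and $|\widehat E|\le m$ under the other, both with probability tending to one. This rules out $b_0<\beta_0(a)$. □

### A.5. Proof of Theorem 4.2.

Let $b<\beta_{\rm pair}(a)$. Lemma 2.1(b) gives bounded densities $q_0,q_1$ such that $h=bs+a(q_1-q_0)$ satisfies $\|\Pi h\|<2+\sqrt2$. Simultaneously replace each $q_i$ by

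$$\tfrac14\big[q_i(x,y)+q_i(-x,-y)+q_{1-i}(-x,y)+q_{1-i}(x,-y)\big].$$

This projects $h$ onto the functions that are odd in each variable. We may thus assume $h=\Pi h$ and $\|h\|<2+\sqrt2$. With $w=2/(2+\sqrt2)$, put

$$G=c_{b\delta}-1+\frac\epsilon{1-\epsilon}(q_1-q_0),\qquad p_0=1+wG,\qquad p_1=c_{b\delta}-(1-w)G.$$

For large $n$, both $p_i$ are densities bounded below by $(1-w)/2$. Their tangents are $wh$ and $bs-(1-w)h$. So $p_0$ satisfies Lemma A.1(a) and $p_1$ satisfies Lemma A.1(b). Moreover,

$$(1-\epsilon)p_0+\epsilon q_0=(1-\epsilon)p_1+\epsilon q_1=:\bar p.\tag{A.5}$$

(a) Fix an integer $J$. Form $2J$ independent blocks, each with $N=\lfloor d/(4J)\rfloor$ left coordinates followed by $N$ right coordinates. Of these blocks, $J$ have no edges, and $J$ carry a perfect matching with correlations $b\delta$. Leftover coordinates are isolated and play no role.

An outlier draws one point $(x,y)$ for each block, independently, from $q_0$ in an empty block and from $q_1$ in a matched block. It copies $x$ to all left coordinates of the block and $y$ to all right coordinates.

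The data are a function of three independent objects: a clean sample, the contamination indicators and the outliers. By Lemma A.1, at a cost of $o(1)$ we may alter the clean sample by planting $p_0$ on a random pair in each empty block and $p_1$ on a random edge in each matched block. Condition on the planted positions. By (A.5), the rows of each planted pair are then independent with density $\bar p$. The $2J$ scores thus have a common law. Let $\lambda$ be a median of it.

Two planted pairs are dependent only through the indicators. Let $g,g'$ be functions of the two pairs in one row, each with mean zero and variance one. Their covariance is

$$\frac\epsilon{1-\epsilon}\langle g,q_i\rangle\langle g',q_{i'}\rangle=O(\epsilon),$$

because the $q_i$ are bounded and $\bar p$ is bounded below. For i.i.d. pairs $(U_t,U'_t)$, the maximal correlation between $(U_t)_{t\le n}$ and $(U'_t)_{t\le n}$ equals that between $U_1$ and $U_1'$ (Witsenhausen, 1975). Hence events determined by two different planted scores have covariance $O(\epsilon)$.

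By Chebyshev's inequality, with probability at least $1-2/J-o(1)$, some planted non-edge scores at least $\lambda$ and some planted edge scores at most $\lambda$. Letting $J$ grow slowly proves the first claim.

For the second claim we use a special case of the thresholding property of Mazumder and Hastie (2012). Suppose the graphical lasso with input $S$ and penalty $\lambda'$ has a solution $\Theta$ whose graph is the true matching. Then $\Theta^{-1}$ is block diagonal. The optimality conditions give $|S_{jk}|\le\lambda'$ on non-edges, and $S_{jk}=(\Theta^{-1})_{jk}-\lambda'\operatorname{sign}\Theta_{jk}$ on edges. In a $2\times2$ block, $(\Theta^{-1})_{jk}$ and $\Theta_{jk}$ have opposite signs, so $|S_{jk}|>\lambda'$ on edges. The score $|S_{jk}|$ would then strictly separate edges from non-edges.

(b) Choose a smooth $\psi\in\Psi$ and a number $t$ with

$$N_0(\psi)+N_1(\psi)<t<b-D_0(\psi)-D_1(\psi).$$

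Use this single test function with $H=\emptyset$, and accept an undecided pair when $Y^\sigma(e)>t$ for some $\sigma$. The mean and deviation bounds in the proof of Theorem 4.1, with $\nu=2$ and $\nu=1$, give exact recovery.

For a matching, run the same procedure separately on each two columns, keeping $\delta$ unchanged. Each bivariate precision matrix is either the identity or a block of $\Omega$, and (A.1) controls all the pilots at once. The same bounds therefore apply, and the resulting decision is a pairwise score.

(c) For $i\in\{0,1\}$, consider the following adversary. It draws a pair from the posterior law of the extra pair under $\mathbb M_m[p_i]$. In each row handed to it, it overwrites those two entries by a fresh draw from $q_i$. By (A.5), this maps $\mathbb M_m[p_i]$ to $\mathbb M_m[\bar p]$.

Apply adversary $0$ to $\mathbb M_m$ and adversary $1$ to $\mathbb M_{m+1}$. By Lemma A.1, both results are within $o(1)$ of $\mathbb M_m[\bar p]$, although the numbers of edges differ. □

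### A.6. Proof of Theorem 4.3.

The assumption implies $a>0$ and $\beta_0(a)=B(\sqrt2,a)$. We use (5.1), which is proved in Appendix A.7. With $r=\sqrt2$, a minimizing sequence of couplings is bounded in $L^2$ and has $\langle c,s\rangle$ bounded away from zero. By weak compactness there is a minimizer $c^*$. Put $\vartheta=\langle c^*,s\rangle\in(0,1)$.

Over $p\in\operatorname{span}\{1,x^2,y^2,xy\}$, minimize the convex function $\frac12\|p_+\|^2-\langle p,c_\vartheta\rangle$. It tends to infinity along every ray, because $c_\vartheta>0$, so a minimizer $p$ exists. By stationarity, $p_+$ has the same inner products with $1,x^2,y^2,xy$ as $c_\vartheta$, and hence as $c^*$. Thus $\langle c^*,p_+\rangle\ge\langle c^*,p\rangle=\|p_+\|^2$, which gives

$$\|c^*-1\|^2\ge\|p_+-1\|^2+\|c^*-p_+\|^2.$$

We claim that $p_+\ne c^*$. The coefficient of $xy$ in $p$ is nonzero, since $\langle p_+,s\rangle>0$. As $x\to\infty$, the integral $\int p_+(x,y)\phi(y)\,dy$ therefore tends to zero if the coefficient of $x^2$ is negative, and to infinity otherwise. So $p_+$ is not a coupling.

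It follows that the reflection $\psi$ of $(p_+-1)/\vartheta$ satisfies

$$\psi\perp1,x^2,y^2,\qquad\langle\psi,s\rangle=1,\qquad\sqrt2\|\psi\|+a\sup\psi<B(\sqrt2,a).$$

We can make $\psi$ smooth while keeping these properties. Truncate it at a high level, restore the four inner products with a small polynomial restricted to the unit square, and then smooth and rescale as in Lemma 2.1(a). Choose $b_0<\beta_0(a)$ larger than both $2+\sqrt2$ and $\sqrt2\|\psi\|+a\sup\psi$.

Run the estimator with $\psi_{10}=\psi$ and $\widehat f_j(x)=x$. Double centering of $\psi_{10}$ was used in two places.

The first was the passage from $V$ to $\widehat W$ after (A.3). This is now unnecessary, because $\widehat W=V$.

The second was (A.4) for stars. For $\psi_{10}$ we therefore screen with matchings only, and we ignore $\psi_{10}$ when deciding whether a *non-edge* is biased. The table in the proof of Theorem 4.1 remains valid, since its first row does not involve $\psi_{10}$. The *edges* biased for $\psi_{10}$, for a given $\sigma$ and sign of the bias, contain no matching of size $\ell$ and have degree below $M$. There are thus at most $8\ell M=d^{o(1)}$ of them in total. The rest of the proof is unchanged. □

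### A.7. Proof of Proposition 5.1.

A coupling $c$ with $\langle c,s\rangle>0$ gives $\psi=(c-1)/\langle c,s\rangle\in\Psi$, with $\sup(-\psi)\le1/\langle c,s\rangle$. Conversely, a $\psi\in\Psi$ that is bounded below gives the coupling $1+\psi/\sup(-\psi)$. This proves the formula in (5.1).

The lower bound in (5.1) follows from $\langle c,s\rangle\le\min(1,\|c-1\|)$. For the upper bound take $c=c_\vartheta$, which has $\|c_\vartheta-1\|^2=\vartheta^2/(1-\vartheta^2)$, and minimize $a/\vartheta+r/\sqrt{1-\vartheta^2}$ over $\vartheta$.

The function $B(r,\cdot)$ is concave, being an infimum of affine functions. With (5.1), this shows that it is continuous and strictly increasing, and that $B(r,a)/a$ is strictly decreasing. Define $a_0,a_1,a_2$ by

$$B(\sqrt2,a_0)=2+\sqrt2,\qquad B(2,a_1)=2+\sqrt2,\qquad B(2,a_2)=\pi a_2.$$

The bounds in (5.1) give $1<a_0\le2$, $a_1>0.56$ and $a_2<1.64$.

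It remains to prove $B(2,\bar a)>2+\sqrt2$ at $\bar a=(2+\sqrt2)/\pi$, since this yields $a_1<\bar a<a_2$. We have

$$2\Pi s_-=\big(|x|-\sqrt{2/\pi}\big)\big(|y|-\sqrt{2/\pi}\big)-xy,\qquad\|\Pi s_-\|=\tfrac12\sqrt{1+(1-2/\pi)^2}<0.54.$$

Every $\psi\in\Psi$ thus satisfies

$$1=\langle\psi,s_+\rangle-\langle\psi,s_-\rangle\le\pi^{-1}\sup\psi+0.54\|\psi\|.$$

Multiplying by $2+\sqrt2$ and using $\|\psi\|\ge1$ gives $2\|\psi\|+\bar a\sup\psi\ge2+\sqrt2+0.15$. □

## REFERENCES

BUTUCEA, C., NDAOUD, M., STEPANOVA, N. and TSYBAKOV, A. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46.

CAI, T., LIU, W. and LUO, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106.

CHEN, M., GAO, C. and REN, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.

CROUX, C. and DEHON, C. (2010). Influence functions of the Spearman and Kendall correlation measures. *Stat. Methods Appl.* 19.

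DIAKONIKOLAS, I., KAMATH, G., KANE, D., LI, J., MOITRA, A. and STEWART, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.

HUBER, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.

INGSTER, YU. and SUSLINA, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

LIU, H., HAN, F., YUAN, M., LAFFERTY, J. and WASSERMAN, L. (2012). High dimensional semiparametric Gaussian copula graphical models. *Ann. Statist.* 40. arXiv:1202.2169.

LIU, H., LAFFERTY, J. and WASSERMAN, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. *J. Mach. Learn. Res.* 10.

LIU, L., LI, T. and CARAMANIS, C. (2019). High dimensional robust M-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237.

LIU, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* 41.

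LOH, P.-L. and TAN, X. L. (2018). High-dimensional robust precision matrix estimation: cellwise corruption under $\epsilon$-contamination. *Electron. J. Stat.* 12.

MAZUMDER, R. and HASTIE, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. *J. Mach. Learn. Res.* 13.

RAYMAEKERS, J. and ROUSSEEUW, P. (2021). Fast robust correlation for high-dimensional data. *Technometrics* 63.

RIEDER, H. (1994). *Robust Asymptotic Statistics*. Springer.

VALLINAYAGAM, S., PENSIA, A. and JOG, V. (2026). On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

WITSENHAUSEN, H. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.
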